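# The three-dimensional Schrödinger operator with Cauchy disorder: existence and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Schrödinger operator with Cauchy white noise, solved on the line by Comtet, Texier and Tourigny, exists in higher dimensions. On the three-dimensional torus, we prove that its lattice approximations converge in law, without renormalization, to a self-adjoint operator with an explicit mean resolvent. The limit is a dense Poisson gas of point interactions, and it is independent of the white noise being discretized. Its universality class is much larger than in one dimension. After rescaling and an explicit energy shift, the same operator arises from every independent site disorder whose density is symmetric and has a pure power tail $|V|^{-1-\alpha}$, up to power corrections, with $0<\alpha<4$. This includes laws of finite variance. In dimension four and above, the only possible self-adjoint limit of the Cauchy model is the free Laplacian plus a constant.

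## I. Introduction

A continuum model of disorder describes, with one equation, the band edge of a whole family of weakly disordered lattices. Comtet, Texier and Tourigny [1] studied the one-dimensional model whose potential is a Cauchy white noise of strength $c$. Their secular equation involves the energy and the disorder only through $k_c^2=E+\mathrm ic$, and they argued that its weak-disorder consequences hold for all potentials with a tail $V^{-2}$.

Their method is one-dimensional. The noise, however, makes sense in every dimension, and so does Lloyd's substitution $E\to E+\mathrm ic$ [2]. Does the operator make sense too, and which lattice models does it describe? The relevant earlier work falls into four groups.

- *Lévy noise on the line.* The operator is defined for each realization of the noise [3]. Every tail index $\alpha\in\,]0,2[$ gives a different universality class, and disorder of finite variance belongs to the Gaussian class [4].
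- *Gaussian noise in two and three dimensions.* After a divergent constant is subtracted, the operator is again a function of the noise [5–7].
- *Point interactions.* Finite families are classical [8], and locally finite Poisson families are treated in [9]. Dense families of weak scatterers homogenize to a deterministic potential [10,11].
- *Polynomial chaos.* Multilinear expansions give the scaling limits of many disordered systems [12], also with heavy tails [13,14]. In the latter works, the limit is built from the stable noise to which the disorder converges.

To our knowledge, no operator with Cauchy white noise has been constructed in three dimensions.

### A. A continuous model

Let $\mathbb T=(\mathbb R/\mathbb Z)^3$. For $1/\epsilon$ an integer, let $\mathbb T_\epsilon$ be the lattice of spacing $\epsilon$ in $\mathbb T$, with Laplacian $\Delta_\epsilon$. We regard lattice functions and kernels as step functions. The notation $H_\epsilon\Rightarrow H$ means that $(H_\epsilon+1)^{-1}$ converges in law to $(H+1)^{-1}$ in Hilbert–Schmidt norm. This implies convergence in law of the eigenvalues in bounded windows.

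Cauchy white noise $\xi$ is defined by $\mathbb E\,\mathrm e^{-\mathrm i(\xi,f)}=\mathrm e^{-c\int|f|}$. Whatever the value of $\epsilon$, its averages over lattice cells are independent Cauchy variables of width $c$. Its discretization is therefore the Lloyd model
$$H_\epsilon=-\Delta_\epsilon+cX_x,\qquad X_x\ \text{independent standard Cauchy variables}.\tag{1}$$

Let $G$ and $G_\epsilon$ be the kernels of $(1-\Delta)^{-1}$ and $(1-\Delta_\epsilon)^{-1}$. Write $|x|<1$ for the distance to the origin in $\mathbb T$, and put $|x|_\epsilon=\max(|x|,\epsilon)$. We use the standard random walk estimates (see e.g. [15])
$$0<G_\epsilon(x)\le C/|x|_\epsilon,\qquad g:=G_\epsilon(0)\asymp1/\epsilon,$$
and the fact that $G_\epsilon\to G$ uniformly away from $0$, hence also in $L^2$.

To describe the limit, take a Poisson process of points $(x_j,\omega_j)\in\mathbb T\times\mathbb R$ with intensity $(c/\pi)\,\mathrm dx\,\mathrm d\omega$. Keep the finitely many points with $|\omega_j|<1/\delta$, and set
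$$\mathcal R^\delta(x,y)=G(x-y)-\sum_{i,j}G(x-x_i)\,(\Gamma^{-1})_{ij}\,G(x_j-y),\tag{2}$$
where $\Gamma_{jj}=\omega_j$ and $\Gamma_{ij}=G(x_i-x_j)$ for $i\ne j$. This is the resolvent at $-1$ of a system of point interactions [8]. Each $\omega_j$ is an affine function of an inverse scattering length.

### B. Main results

**Theorem 1 (existence).** *Let $c>0$.*

*(a) As $\delta\to0$, $\mathcal R^\delta$ converges in probability, in Hilbert–Schmidt norm, to $(\mathcal H_c+1)^{-1}$, where $\mathcal H_c$ is almost surely a self-adjoint operator on $L^2(\mathbb T)$ with discrete spectrum.*

*(b) The model (1) satisfies $H_\epsilon\Rightarrow\mathcal H_c$, and*
$$\mathbb E\,(\mathcal H_c-z)^{-1}=(-\Delta-z-\mathrm ic)^{-1}\qquad(\operatorname{Im}z>0).\tag{3}$$

*(c) The pair $(cX,H_\epsilon)$ converges in law to $(\xi,\mathcal H_c)$, with $\xi$ and $\mathcal H_c$ independent. If all the $H_\epsilon$ are built from one realization of $\xi$, their resolvents do not converge in probability along any sequence $\epsilon\to0$.*

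The potential in (c) is tested against smooth functions. A similar loss of the driving noise occurs for the critical two-dimensional polymer [16].

Now let the independent variables $X_x$ have a common symmetric density $\rho$, with
$$\rho(u)=\frac{A}{\pi|u|^{1+\alpha}}\big(1+O(|u|^{-\beta})\big)\quad\text{as }|u|\to\infty,\qquad A,\beta>0.\tag{4}$$
Put $\tau=\epsilon^3g\asymp\epsilon^2$. Define the amplitude $\lambda_\epsilon\asymp\epsilon^{2/\alpha-2}$ and the shift $e_\epsilon$ by
$$A(\tau\lambda_\epsilon)^\alpha=c\tau,\qquad e_\epsilon=c\chi(\alpha)-\tau^{-1}\,\mathbb E[Y^2;|Y|\le1],\qquad Y=\tau\lambda_\epsilon X,\tag{5}$$
where
$$\chi(\alpha)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty\Big(u^2\mathbf 1_{u\le1}-\frac{u^2}{1-u^2}\Big)\frac{\mathrm du}{u^{1+\alpha}}=\cot\frac{\pi\alpha}2+\frac{2}{\pi(2-\alpha)},\tag{6}$$
with $\chi(2)=0$.

**Theorem 2 (universality).** *Under (4) and (5), for every $0<\alpha<4$,*
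$$-\Delta_\epsilon+\lambda_\epsilon X_x-e_\epsilon\ \Rightarrow\ \mathcal H_c .$$

Thus the classes that are distinct on the line merge into the Cauchy class. For $2<\alpha<4$, the field $\lambda_\epsilon X$ even tends to zero as a distribution, since its variance per unit volume is of order $\epsilon^{4/\alpha-1}$. Nevertheless the limiting operator is random.

**Theorem 3 (higher dimensions).** *On the unit torus of dimension $d\ge4$, let $H_\epsilon=-\Delta_\epsilon+c_\epsilon X_x-e_\epsilon$, with independent standard Cauchy $X_x$ and arbitrary constants $c_\epsilon>0$, $e_\epsilon\in\mathbb R$. Suppose that $H$ is a random self-adjoint operator and that, along a sequence $\epsilon\to0$, $(H_\epsilon-\mathrm i)^{-1}f$ converges in law in $L^2$ to $(H-\mathrm i)^{-1}f$ for every $f$. Then $H=-\Delta-e$ almost surely, for some constant $e$.*

### C. Outline

Section II expresses the resolvent through two multilinear polynomials and derives a convergence criterion. Section III applies it to Cauchy disorder. Section IV treats general tails, using a diagrammatic bound proved in the Appendix. Section V deals with $d\ge4$.

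## II. The resolvent as a ratio of two random polynomials

### A. Dressed couplings

Let $H^b$ be a lattice Schrödinger operator, the *background*, and suppose that $(H^b+1)^{-1}$ exists, with kernel $K$. Add the potential $\epsilon^{-3}v_x$. As usual in multiple scattering theory, we sum the repeated scatterings on each site by introducing
$$t_x=\frac{v_x}{1+K(x,x)v_x}.$$
Treat kernels as ordinary matrices, write $T=\operatorname{diag}(t_x)$, and let $K'$ be $K$ with its diagonal set to zero. Since $1+Kv=(1+K'T)(1+\operatorname{diag}(K)v)$, the new resolvent at $-1$ has kernel
$$R=K-KT(1+K'T)^{-1}K=K-N/D.\tag{7}$$
With $t_S=\prod_{x\in S}t_x$ and $K'_S$ the restriction of $K'$ to a set $S$ of sites,
$$D=\det(1+K'T)=\sum_St_S\det K'_S,\qquad N=\sum_St_S\sum_{x,y\in S}(\operatorname{adj}K'_S)_{xy}\,K(\cdot,x)K(y,\cdot).$$
The expansion of $N$ follows by differentiating that of $D$ with respect to the matrix entries. In our applications all denominators are almost surely nonzero.

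We regard $Z=(D,N)=\sum_SZ_S\,t_S$ as a vector in the real Hilbert space $\mathbb R\oplus L^2(\mathbb T^2)$.

### B. Two estimates

Fix $p=5/4$. For weights $\nu_x\ge0$, define
$$[\nu]=\sup_y\sum_x\nu_x\,|x-y|_\epsilon^{-8/3}.$$
Then $\sum_x\nu_x\le[\nu]$, and the constant weights $\nu_x=\epsilon^3$ have $[\nu]\le C$.

**Lemma 1.** *If $|K(x,y)|\le C_0/|x-y|_\epsilon$, then $\sum_S\|Z_S\|^p\nu_S\le\Phi([\nu])$, where $\Phi$ is a finite increasing function depending only on $C_0$.*

*Proof.* The functions $K(\cdot,x)$ are bounded in $L^2$, so the terms with $|S|\le1$ contribute at most $1+C[\nu]$. Let $S=\{x_1,\dots,x_n\}$ with $n\ge2$. Hadamard's inequality, applied to $K'_S$ and to its cofactors, gives
$$\|Z_S\|\le C^n\prod_i\Big(\sum_{j\ne i}|x_i-x_j|_\epsilon^{-2}\Big)^{1/2}.$$
The row missing from a cofactor may be reinstated here, because each factor is at least $1$. Consequently
$$\|Z_S\|^{4/3}\le C^n\sum_\sigma\prod_i|x_i-x_{\sigma(i)}|_\epsilon^{-4/3},$$
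where $\sigma$ runs over the maps of $\{1,\dots,n\}$ to itself with no fixed point. There are at most $n^n$ of them.

Fix $\sigma$, multiply by $\prod_i\nu_{x_i}$ and sum over all positions. The graph of $\sigma$ consists of cycles with trees attached. Removing the leaves one at a time costs at most $[\nu]$ for each. A cycle of length $m\ge2$ contributes $\operatorname{tr}B^m$, where $B_{xy}=\sqrt{\nu_x\nu_y}\,|x-y|_\epsilon^{-4/3}$, and $\operatorname{tr}B^m\le\|B\|_{\rm HS}^m\le[\nu]^m$.

The sum of $\|Z_S\|^{4/3}\nu_S$ over ordered $n$-tuples is therefore at most $(Cn[\nu])^n$. Since $p=\frac{15}{16}\cdot\frac43$, Hölder's inequality yields
$$\sum_{|S|=n}\|Z_S\|^p\nu_S\le\frac{(C[\nu])^n\,n^{15n/16}}{n!}.$$
This is summable for every value of $[\nu]$. ∎

The second estimate is a variant of the von Bahr–Esseen inequality [17].

**Lemma 2.** *Let $K$ be as in Lemma 1, and let the pairs $(t'_x,t''_x)$ be independent. Put $\nu'_x=|\mathbb Et'_x|+C_1\mathbb E|t'_x|^p$, with $C_1$ a suitable absolute constant, and define $\nu''_x$ likewise. If $[\nu'']\le1$, then*
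$$\mathbb E\|Z(t'+t'')-Z(t')\|^p\le[\nu'']\;\mathrm e^{[\nu']+1}\,\Phi([\nu']+1).\tag{8}$$

*Proof.* The gradient of $\|\cdot\|^p$ is Hölder continuous of order $p-1$. Hence
$$\|P+W\|^p\le\|P\|^p+p\|P\|^{p-2}(P,W)+C\|W\|^p.$$
Take $W=t'_xP'+t''_xP''$ with $P,P',P''$ fixed, average, and use $p\|P\|^{p-1}\|P'\|\le(p-1)\|P\|^p+\|P'\|^p$. This gives
$$\mathbb E\|P+t'_xP'+t''_xP''\|^p\le\mathrm e^{\nu'_x+\nu''_x}\big(\|P\|^p+\nu'_x\|P'\|^p+\nu''_x\|P''\|^p\big).$$
Applying this to each site in turn bounds the left side of (8) by
$$\mathrm e^{[\nu']+1}\sum\|Z_{S'\cup S''}\|^p\,\nu'_{S'}\nu''_{S''},$$
where the sum is over disjoint sets with $S''\neq\emptyset$. With $s=[\nu'']\le1$, the sum is at most $s\sum_S\|Z_S\|^p(\nu'+\nu''/s)_S$. Now use Lemma 1. ∎

### C. A convergence criterion

**Proposition 3.** *Consider deterministic backgrounds and independent couplings $t_x$ such that, as $\epsilon\to0$:*

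*(i) $\sup_{x,y}|x-y|_\epsilon\,|K(x,y)-G_\epsilon(x-y)|\to0$;*

*(ii) on every bounded interval, $1/t_x$ has density $(c/\pi)\epsilon^3(1+o(1))$, uniformly in $x$ and on the interval;*

*(iii) for every $\delta>0$, the weights $\mu_x=|\mathbb E[t_x;|t_x|\le\delta]|$ and $m_x=\mathbb E[|t_x|^p;|t_x|\le\delta]$ satisfy $[\mu]\to0$ and $\limsup[m]\le C\delta^{1/4}$.*

*Then $\mathcal R^\delta$ has a limit $\mathcal R$ in probability as $\delta\to0$, and the kernel (7) converges in law to $\mathcal R$. Both limits are in Hilbert–Schmidt norm.*

*Proof.* Let $Z_\epsilon^\delta$ be obtained from $Z_\epsilon=Z$ by setting to zero the couplings with $|t_x|\le\delta$. By (ii), the points $(x,1/t_x)$ that remain converge in law to the Poisson points used in (2). These have distinct positions and nonzero marks. By (i), $Z^\delta_\epsilon$ therefore converges in law to the pair $Z^\delta=(D^\delta,N^\delta)$ built from $G$ and $t_j=1/\omega_j$, jointly for any finite set of values of $\delta$. Moreover, $\mathcal R^\delta=G-N^\delta/D^\delta$.

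Apply (8) with $t'=t\,\mathbf 1_{\delta<|t|\le M}$ and $t''=t\,\mathbf 1_{|t|\le\delta}$. By (iii), for small $\delta$ its right side has upper limit at most $C_M\delta^{1/4}$. By (ii), the probability that some $|t_x|$ exceeds $M$ is at most $2c/(\pi M)+o(1)$. Hence, for all $\eta>0$,
$$\lim_{\delta\to0}\limsup_{\epsilon\to0}\mathbb P\big(\|Z_\epsilon-Z_\epsilon^\delta\|>\eta\big)=0.\tag{9}$$
It follows that $Z^\delta$ is Cauchy in probability. Call its limit $(D^0,N^0)$. By (9), $Z_\epsilon$ converges in law to this limit.

It remains to prove that $D^0\ne0$ almost surely. Fix a small $\delta$, and choose a sequence $\delta'\to0$ along which $D^{\delta'}\to D^0$ almost surely. Condition on the whole Poisson process except for the values $\omega_1,\dots,\omega_n$ of the marks in $]-1/\delta,1/\delta[$. These values are independent and uniform.

Each $D^{\delta'}$ is a multi-affine polynomial in $1/\omega_1,\dots,1/\omega_n$. These polynomials converge almost everywhere, so their coefficients converge. The constant coefficient $Q^{\delta'}$ is the determinant built from the couplings with $\delta'<|t_j|\le\delta$. Lemma 2 with $t'=0$, followed by Fatou's lemma as $\epsilon\to0$ and then as $\delta'\to0$, gives
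$$\mathbb E\,\big|\lim Q^{\delta'}-1\big|^p\le C\delta^{1/4}.$$
A polynomial with nonzero constant term vanishes only on a null set. Thus $\mathbb P(D^0=0)\le C\delta^{1/4}$ for every small $\delta$. Both conclusions follow, with $\mathcal R=G-N^0/D^0$. ∎

## III. Cauchy disorder: proof of Theorem 1

Take $K=G_\epsilon$ and $v_x=\epsilon^3cX_x$. The reciprocal of a Cauchy variable is again Cauchy, so
$$1/t_x=g+1/v_x\quad\text{is Cauchy with centre } g \text{ and width } W=1/(c\epsilon^3).$$
The divergent centre is negligible compared with the width. This is why no renormalization is needed.

Conditions (i) and (ii) are immediate. For (iii), pairing $\omega$ with $-\omega$ gives
$$\mu_x\le\frac{4gW}\pi\int_0^\infty\frac{\mathrm d\omega}{[(\omega-g)^2+W^2][(\omega+g)^2+W^2]}\le\frac{Cg}{W^2}=O(\epsilon^5),$$
while $m_x\le\frac2{\pi W}\int_{1/\delta}^\infty\omega^{-p}\,\mathrm d\omega=C\epsilon^3\delta^{1/4}$. Proposition 3 applies, and its limit $\mathcal R$ is compact and self-adjoint.

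*The limit is a resolvent.* For $\operatorname{Im}z>0$, let $\varphi_z(r)=r/(1-(z+1)r)$. This function is bounded and continuous on $\mathbb R$, and it maps $(H_\epsilon+1)^{-1}$ to $(H_\epsilon-z)^{-1}$.

The latter is bounded and holomorphic in each site potential in the lower half-plane. Averaging therefore replaces the potential by $-\mathrm ic$, which is Lloyd's formula [2]. In the limit,
$$\mathbb E\,\varphi_z(\mathcal R)=(-\Delta-z-\mathrm ic)^{-1}.$$
Set $z=-1+\mathrm i\eta$, multiply by $-\mathrm i\eta$ and let $\eta\to\infty$. The right side tends strongly to the identity. The left side tends to $1-\mathbb E\Pi$, where $\Pi$ is the projection onto $\ker\mathcal R$. Hence $\Pi=0$ almost surely, and $\mathcal H_c=\mathcal R^{-1}-1$ is self-adjoint with compact resolvent. This proves (a) and (b).

*The limit forgets the noise.* By (9), up to an error that is small in probability for small $\delta$, the resolvent depends only on the sites with $|t_x|>\delta$. The potential, tested against a smooth function, depends only on the sites with $|v_x|>\delta$, up to a centred error of variance $O(\delta)$.

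For small $\epsilon$ these two sets of sites are disjoint, because $|v_x|>\delta$ implies $|t_x|\le2/g$. The two point processes record mutually exclusive rare events in independent trials, so they converge to independent Poisson processes. This proves the first statement of (c).

A limit in probability would be both a function of $\xi$ and independent of it, hence deterministic. That is impossible: the spectrum of $\mathcal H_c$ is discrete, whereas (3) makes its mean spectral measures absolutely continuous. ∎

**Remark.** By (3), the mean density of levels is
$$\sum_{k\in2\pi\mathbb Z^3}\frac{c/\pi}{(E-k^2)^2+c^2}.$$
On a torus of side $L$, the operator is $L^{-2}\mathcal H_{cL^2}$. As $L\to\infty$, its mean density per unit volume tends to $\operatorname{Re}k_c/(4\pi^2)$. This is $1/(4\pi)$ times the one-dimensional *integrated* density of states found in [1].

## IV. Beyond Cauchy disorder: proof of Theorem 2

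A site resonates when $Y_x$ is close to $-1$, and the resonance has width of order $1/g$. Any power law is flat on that scale, which explains the uniform marks $\omega_j$. The difficulty lies with the other sites, which displace the resonances. We put most of them into the background.

### A. Splitting the potential

Choose $\alpha_0\in\,]\max(\alpha,2),4[$, and set
$$\theta=4/\alpha_0-1\in\,]0,1[,\qquad\kappa=\min(\theta,\beta)/200,\qquad a=\epsilon^\kappa.$$
By (4) and (5), the density of $Y$ on $|u|>a$ is
$$\frac{c\tau}{\pi|u|^{1+\alpha}}\big(1+O(\epsilon^{\beta/4})\big).\tag{10}$$
Also, $\mathbb E[|Y|^k;|Y|\le a]\le C\tau a^{k-\alpha}$ for each fixed $k>\alpha$.

Write $Y=(1-B)Y'+BY''$ with $B,Y',Y''$ independent. Here $Y'$ and $Y''$ have the laws of $Y$ conditioned on $|Y|\le a$ and on $|Y|>a$, and $B$ is a Bernoulli variable of mean $\mathbb P(|Y|>a)\le C\tau a^{-4}$. The moments $s_k=\mathbb E|Y'|^k$ satisfy
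$$s_2\le s_{\alpha_0}^{2/\alpha_0}\le C\epsilon^{1+\theta},\qquad s_4\le C\tau a^{4-\alpha}=o(\tau).\tag{11}$$

Consider the function $b\mapsto\mathbb E[(Y'-b)/(1+Y'-b)]$. By symmetry, its value at $0$ is $-s_2+O(s_4)$, and its derivative near $0$ is $-1+O(s_2+|b|)$. It therefore has a zero $b_1=-s_2+O(s_4)$. We define
$$H^b=-\Delta_\epsilon+\tau^{-1}(Y'_x-b_1).$$
Relative to the free Laplacian, its dressed couplings are $t^b_x=g^{-1}(Y_x'-b_1)/(1+Y_x'-b_1)$. They are independent and exactly centred. Since $|gt_x^b|\le Ca$, (11) gives
$$\mathbb E|t^b_x|^k\le C^k\,\epsilon^{3+\theta}\,(\epsilon a)^{k-2}\qquad(k\ge2).\tag{12}$$

The rest of the potential is $\epsilon^{-3}v_x$, where
$$gv_x=B_x(Y''_x-Y'_x)-b_2,\qquad b_2=\tau e_\epsilon-b_1.$$
Equations (5), (10) and (11) give
$$\frac{b_2}\tau=c\chi(\alpha)-\frac{2c}\pi\int_a^1u^{1-\alpha}\,\mathrm du+o(1)=O(a^{-2}).\tag{13}$$

### B. The Green function of the background

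**Lemma 4.** *With probability tending to $1$, the kernel $K$ of $(H^b+1)^{-1}$ exists and satisfies*
$$|K(x,y)-G_\epsilon(x-y)|\le\frac{Ca^{1/2}}{|x-y|_\epsilon}\quad\text{for all }x,y,\qquad\epsilon^3\sum_x\zeta_x^2\le\epsilon^{\theta/4},$$
*where $\zeta_x=|K(x,x)/g-1|+|Y'_x|$.*

*Proof.* Put $T=\operatorname{diag}(t_x^b)$ and $U_n=G_\epsilon T(G_\epsilon'T)^{n-1}G_\epsilon$. The Appendix shows that, for fixed $n,m\ge1$ and small $\epsilon$,
$$\mathbb E\,U_n(x,y)^{2m}\le C_{n,m}\,\epsilon^{\theta/2}\,a^{2mn}\,|x-y|_\epsilon^{-2m}.\tag{14}$$

Choose $n_0$ with $\kappa n_0\ge40$. Take $m$ large, and apply Markov's inequality and a union bound. We obtain an event $\mathcal E$, of probability tending to $1$, on which
$$|U_n(x,y)|\le a^{n/2}/|x-y|_\epsilon\qquad\text{for all }x,y\text{ and all }n\le2n_0.$$

As ordinary matrices, $G_\epsilon$ and $G_\epsilon'$ have norm at most $2\epsilon^{-3}$, and $\|G_\epsilon^{-1}\|\le C\epsilon$. On $\mathcal E$, for $n_0\le n\le2n_0$,
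$$\|(G'_\epsilon T)^n\|=\|G'_\epsilon G_\epsilon^{-1}U_nG_\epsilon^{-1}\|\le C\epsilon^{-5}a^{n/2}\le C\epsilon^{15}.$$
Every higher power is a product of such powers. The Neumann series in (7) therefore converges, and
$$K=G_\epsilon+\sum_{n=1}^{n_0}(-1)^nU_n+O(\epsilon^9).$$
This proves the first bound. Equation (14) with $m=1$, together with (11), gives $\mathbb E[\zeta_x^2;\mathcal E]\le C\epsilon^{\theta/2}$. The second bound follows from Markov's inequality. ∎

### C. The resonant sites

Condition on any sequence of backgrounds satisfying Lemma 4. The $v_x$ are then independent, and (i) holds. We check (ii) and (iii), with error terms uniform in $x$.

Write $h=K(x,x)/g$ and $s=Y'_x+b_2$, so that $h\to1$ and $s\to0$. If $B_x=0$, then (13) gives
$$t_x=-\epsilon^3\,\frac{b_2}\tau\,\big(1+O(\tau a^{-2})\big).\tag{15}$$
If $B_x=1$ and $Y''_x=u$, then
$$gt_x=\frac1h-\frac1{h^2(u-u_*)},\qquad u_*=s-\frac1h.\tag{16}$$

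*Condition (ii).* A bounded value of $\omega=1/t_x$ requires $B_x=1$ and $u=-1+o(1)$. There $|\mathrm d\omega/\mathrm du|=g(1+o(1))$. By (10), the density of $\omega$ is asymptotic to $c\tau/(\pi g)=(c/\pi)\epsilon^3$.

*The weights $m_x$.* Use (15) when $B_x=0$. When $B_x=1$, integrate (16) against (10), treating the regions $|u+1|<1/2$ and $|u+1|\ge1/2$ separately. The result is
$$\epsilon^{-3}m_x\le o(1)+Cg^{1-p}\big((g\delta)^{p-1}+a^{-4}\big)\le C\delta^{1/4}+o(1).$$

*The weights $\mu_x$.* The event $B_x=0$ contributes $-b_2/\tau+o(1)$ to $\epsilon^{-3}\mathbb E[t_x;|t_x|\le\delta]$. When $B_x=1$, the restriction $|t_x|\le\delta$ removes the interval
$$-\frac1{h^2g\delta-h}<u-u_*<\frac1{h^2g\delta+h}.$$
This interval is symmetric about $u_*$ up to a relative error $O(\epsilon/\delta)$. The error term in (10) contributes $O\big(\epsilon^{\beta/4}(a^{-4}+\ln g)\big)=o(1)$. The event $B_x=1$ therefore contributes $J(h,s)+o(1)$, where
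$$J(h,s)=\frac c\pi\,\mathrm{p.v.}\!\int_{|u|>a}\Big(\frac1h-\frac1{h^2(u-u_*)}\Big)\frac{\mathrm du}{|u|^{1+\alpha}}.$$

The gradient of $J$ is $O(a^{-4})$ near $(1,0)$. Indeed, the part $|u+1|<1/2$ is the Hilbert transform of a smooth function. Elsewhere the bracket has bounded derivatives, and the total weight is $O(a^{-\alpha})$.

Pairing $u$ with $-u$, and using (6) and (13), we find
$$J(1,0)=-\frac{2c}\pi\,\mathrm{p.v.}\!\int_a^\infty\frac{u^{1-\alpha}}{1-u^2}\,\mathrm du=\frac{b_2}\tau+o(1).$$
The two contributions cancel to leading order, leaving
$$\epsilon^{-3}\mu_x\le o(1)+Ca^{-4}\zeta_x.$$
Since $\frac83\cdot\frac{10}9<3$ and $\zeta_x\le1$, Hölder's inequality and Lemma 4 give
$$[\mu]\le o(1)+Ca^{-4}\Big(\epsilon^3\sum_x\zeta_x^{10}\Big)^{1/10}\le o(1)+C\epsilon^{\theta/40-4\kappa}\to0.$$

Proposition 3 thus applies to every such sequence of backgrounds, always with the limit $(\mathcal H_c+1)^{-1}$. The remaining backgrounds have vanishing probability, so Theorem 2 follows. ∎

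**Remark.** For $\alpha<2$, the shift $e_\epsilon$ tends to $c\cot(\pi\alpha/2)$. For $2<\alpha<4$, it contains in addition the divergent second-order term $-\tau\lambda_\epsilon^2\,\mathbb EX^2$.

## V. Four dimensions and above: proof of Theorem 3

Put $R=(H_\epsilon-\mathrm i)^{-1}$. By Lloyd's formula,
$$\mathbb ER=(-\Delta_\epsilon-e_\epsilon-\mathrm i-\mathrm ic_\epsilon)^{-1}.$$
Since $\operatorname{Im}(1,(H-\mathrm i)^{-1}1)>0$, the constants $c_\epsilon$ and $e_\epsilon$ must remain bounded. Pass to a subsequence along which they tend to $c$ and $e$.

Suppose that $c=0$. For a normalized plane wave $f$ of wave vector $k$, the mean of $(f,(H-\mathrm i)^{-1}f)$ is $1/(k^2-e-\mathrm i)$. This is an extreme point of the disc bounded by the circle $\{1/(E-\mathrm i)\}$. The spectral measure of $f$ is therefore almost surely concentrated at $k^2-e$, and $H=-\Delta-e$.

We now rule out $c>0$ by showing that $F=(f,Rf)$ becomes deterministic for every real $f$ of norm $1$.

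*A variance bound.* Let $R^x$ be the resolvent with $X_x$ set to zero. Put
$$v_x=\epsilon^dc_\epsilon X_x,\qquad w_x=R^x(x,x),\qquad u_x=(R^xf)(x).$$
The rank-one formula reads $F=(f,R^xf)-t_xu_x^2$, with $t_x=1/(v_x^{-1}+w_x)$. Also,
$$\operatorname{Im}w_x=\|R^x(\cdot,x)\|^2\ge|u_x|^2.$$
The average of $t_x$ over $v_x$ is $1/(w_x+\mathrm i/(c_\epsilon\epsilon^d))$, whose modulus is at most $c_\epsilon\epsilon^d$. Since $|t_x|^2=-\operatorname{Im}t_x/\operatorname{Im}w_x$, the Efron–Stein inequality gives
$$\operatorname{Var}F\le c_\epsilon\,\mathbb E\Big[|u_x|^2\cdot\frac{|u_x|^2}{\operatorname{Im}w_x}\Big],\tag{17}$$
where $x$ is now a uniformly random site. The second factor is at most $1$.

*The first factor is uniformly integrable.* By assumption, $Rf$ is tight in $L^2$. It is also bounded in $L^2$, so $|(Rf)(x)|^2$ is uniformly integrable. Now $u_x=(1+w_xv_x)(Rf)(x)$ and $|w_x|\le\epsilon^{-d}$. The event $|X_x|\le1$ has probability $1/2$ and is independent of $u_x$. On that event, $|u_x|\le(1+c_\epsilon)|(Rf)(x)|$. Hence $|u_x|^2$ is uniformly integrable too.

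*The denominator diverges.* In lattice units, the function $\phi(n)=\epsilon^{d-2}R^x(x+\epsilon n,x)$ satisfies
$$\big(-\Delta_1+\epsilon^2(V-\mathrm i)\big)\phi=\mathbf 1_0,\qquad\operatorname{Im}w_x=\epsilon^{4-d}\|\phi\|_{\ell^2}^2,$$
where $V$ is the potential of $R^x$. Pairing the equation with a finitely supported $\psi$ such that $\psi(0)=1$ gives
$$1\le\|\phi\|_{\ell^2}\big(\|\Delta_1\psi\|_{\ell^2}+\epsilon^2\|(V-\mathrm i)\psi\|_{\ell^2}\big).$$
The last term tends to zero in probability.

For $d\ge4$, the infimum of $\|\Delta_1\psi\|_{\ell^2}$ over such $\psi$ is zero. Otherwise, by the Riesz representation theorem, the equation $-\Delta_1\phi=\mathbf 1_0$ would have a solution in $\ell^2(\mathbb Z^d)$. This is impossible because $|k|^{-2}$ is not square integrable near $0$. Thus $\operatorname{Im}w_x\to\infty$ in probability, and (17) tends to zero.

*The contradiction.* The kernel $R$ is symmetric, so by polarization all its matrix elements converge in probability to the limits of their means. In particular, $u=(H-\mathrm i)^{-1}1$ is the constant $-1/(e+\mathrm i(1+c))$. Then $\operatorname{Im}(1,u)=(1+c)\|u\|^2$. Self-adjointness requires $\operatorname{Im}(1,u)=\|u\|^2$, so $c=0$. ∎

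## VI. Conclusion

The continuous Cauchy model of [1] has a three-dimensional counterpart on the torus, and three is the largest dimension in which the Lloyd model has a nontrivial self-adjoint limit. Unlike the operator on the line, this counterpart is not a function of the white noise. It is made of resonant sites whose bare weights vanish in the limit. Because these resonances are narrow, the tail index of the disorder drops out, and the exactly averaged resolvent (3) describes the whole range $0<\alpha<4$.

At $\alpha=4$, the field $\lambda_\epsilon X$ converges to a nonzero Gaussian white noise. We therefore do not expect Theorem 2 to extend to that value, although we have not proved this. We have also not constructed the operator on the whole of $\mathbb R^3$, where one could ask whether it has a mobility edge.

## Appendix: Proof of the bound (14)

The argument is a form of Weinberg's power counting [18]. Related expansions for the three-dimensional Anderson model appear in [19].

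Expand $U_n(x,y)^{2m}$ as a sum over $2m$ paths from $x$ to $y$, each making $n$ intermediate visits. Sort the terms according to which visits fall on the same site. There are finitely many patterns.

Each pattern is a graph with two fixed vertices $x,y$ and $N\ge1$ inner vertices. The inner vertex $v$ carries $k_v$ visits, and $\sum_vk_v=2mn$. There are no loops, since $G_\epsilon'$ has zero diagonal. The couplings are centred, so only patterns with all $k_v\ge2$ survive the average.

Put $q=\sum_v(k_v-2)=2mn-2N$. By (12), a pattern contributes at most
$$C\epsilon^{\theta N}(\epsilon a)^q\;\epsilon^{3N}\sum_{\rm positions}\ \prod_{\text{edges }e}|e|_\epsilon^{-1},\tag{A1}$$
where $|e|$ is the distance between the ends of $e$.

Fix the positions. Merge $x$ and $y$ into a single root, whose distance to a site is the smaller of the two distances. Let $\mathcal T$ be a minimal spanning tree of the complete graph on the root and the $N$ inner vertices. For $r>0$, form clusters by joining all pairs at distance at most $r$. The number $\mathcal T(r)$ of tree edges of length at most $r$ equals $\sum_{\mathcal C}(|\mathcal C|-1)$, summed over clusters.

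Call an edge of the pattern *short* if its length is at most $r$. Both ends of a short edge lie in one cluster, so we can count short edges cluster by cluster.

- A cluster consisting of a single inner vertex contains none.
- Consider a cluster without the root and with $|\mathcal C|\ge2$. Each visit ends exactly one edge, and at least one visit is reached from outside the cluster. The number of short edges is therefore at most
$$\sum_{v\in\mathcal C}k_v-1\le\sum_{v\in\mathcal C}(k_v-2)+3(|\mathcal C|-1).$$
- Consider the root cluster. Suppose a path has an edge that is not short. Assign to each earlier edge its final visit, and to each later edge its initial visit. This assignment is injective, so the path has no more short edges than visits in the cluster. A path made entirely of short edges has one more, and such a path exists only if $r\ge|x-y|/(n+1)$. Finally, summing over the inner vertices of this cluster, $\sum k_v\le\sum(k_v-2)+3(|\mathcal C|-1)$.

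The total number of short edges is thus at most
$$q+3\mathcal T(r)+2m\,\mathbf 1\{r\ge|x-y|/(n+1)\}.$$
Integrate against $\mathrm dr/r$ over $[\epsilon,1]$, using $\ln(1/|e|_\epsilon)=\int_\epsilon^1\mathbf 1\{|e|\le r\}\,\mathrm dr/r$. We obtain
$$\prod_e|e|_\epsilon^{-1}\le C\,\epsilon^{-q}\,|x-y|_\epsilon^{-2m}\prod_{e\in\mathcal T}|e|_\epsilon^{-3}.$$

Bound the last product by its sum over all labelled trees, and sum over the positions starting from the leaves. Each inner vertex costs at most $C\ln(1/\epsilon)$. Hence (A1) is at most
$$C\,a^{2mn}\,|x-y|_\epsilon^{-2m}\,\big(\epsilon^\theta a^{-2}\ln(1/\epsilon)\big)^N.$$
For small $\epsilon$, the last bracket is less than $\epsilon^{\theta/2}$. Since $N\ge1$, this proves (14). ∎
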